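\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{url,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\done}{\hfill\rule{1.5ex}{1.5ex}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bA}{\bs{A}}
\newcommand{\bM}{\bs{M}}
\newcommand{\bW}{\bs{W}}
\newcommand{\bX}{\bs{X}}
\newcommand{\bG}{\bs{G}}
\newcommand{\bI}{\bs{I}}
\newcommand{\bS}{\bs{\Sigma}}
\newcommand{\bb}{\bs{\beta}}
\newcommand{\vm}{\bs{m}}
\newcommand{\ve}{\bs{e}}
\newcommand{\vg}{\bs{g}}
\newcommand{\vu}{\bs{u}}
\newcommand{\vw}{\bs{w}}
\newcommand{\vy}{\bs{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\Deb}{\mathsf{Deb}}
\newcommand{\Cov}{\mathsf{Cov}}

\begin{document}

\title{The Time Complexity of Debiasing the LASSO Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
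\maketitle

\begin{abstract}
The debiased \textsc{Lasso} gives a confidence interval of length $O(n^{-1/2})$ for each of the $p$ coefficients of an $s$-sparse linear model. The standard constructions need at least $p^2$ operations. Banerjee et al.\ \cite{BSSR} reduced this to $O(np)$ when the predictors are uncorrelated. We study the cost of debiasing when the predictors have an arbitrary, unknown, well-conditioned covariance $\bS$.

First, we break the $p^2$ barrier. If $n$ is at least a fixed power of $p$ and $n\ge s^2\,\mathrm{polylog}\,p$, then all $p$ intervals can be computed in time $\tO(np)+p^{3/2+\delta}\mathrm{poly}(s)$, for any fixed $\delta>0$ and with no sparsity assumption on $\bS$ or $\bS^{-1}$. The time is nearly linear once $n\ge s^3p^{1/2+\delta}$.

Second, any method whose coordinatewise error is a small constant times $\sqrt{s\log p/n}$, the rate of the \textsc{Lasso} \emph{without} debiasing, solves Valiant's light bulb problem. Unless that problem has almost linear-time algorithms, no debiasing is possible in nearly linear time when $n$ is a small power of $p$.

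Third, with no hardness assumption, the optimal time exponent of debiasing for very sparse signals equals that of listing the large entries of $\bS$.
\end{abstract}

\section{Introduction}
In sparse regression with $p$ predictors and $n\le p$ observations, the \textsc{Lasso} estimates an $s$-sparse signal with Euclidean error of order $\sqrt{s\log p/n}$. For a well-conditioned design, this accuracy is reached after logarithmically many passes over the data \cite{XZ}. The estimate is biased, however, and inference on individual coefficients requires a correction. When $n\gg(s\log p)^2$, the corrected estimate of each coefficient is approximately Gaussian, with error of order $n^{-1/2}$.

The correction is far more expensive than the \textsc{Lasso} itself. The methods of \cite{ZZ} and \cite{vdG} regress each predictor on all the others. The method of \cite{JM} needs no sparsity of the precision matrix, but it forms the $p\times p$ sample covariance and solves $p$ quadratic programs. All three examine every pair of predictors. Banerjee, Saunderson, Srivastava and Rajwade \cite{BSSR} showed that the programs of \cite{JM} have a closed-form solution exactly when the largest normalized inner product between two columns of the design is small enough. For uncorrelated predictors this gives all $p$ intervals in time $O(np)$. It leaves open whether correlated predictors can be handled equally fast, or even in time $o(p^2)$.

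In this work we prove three results on this question.
\begin{enumerate}
\item Under the design assumptions of \cite{JM}, all $p$ intervals can be computed in time $\tO(np+p^{2\omega/3}\mathrm{poly}(s))$, where $\omega$ is any admissible exponent for matrix multiplication (Theorem~\ref{th:upper}). Every $\omega>9/4$ is admissible \cite{OAI,Pass}, so the exponent of $p$ is arbitrarily close to $3/2$.
\item Improving on the error $\sqrt{s\log p/n}$ in every coordinate is at least as hard as the light bulb problem (Theorem~\ref{th:lower}). If that problem needs polynomially superlinear time and $n$ is a small power of $p$, then nearly linear-time methods lose the entire factor $\sqrt{s\log p}$ that debiasing gains.
\item Debiasing by any method has the same time exponent as listing the large covariances between predictors (Theorem~\ref{th:equiv}). The search for correlated columns, which decides when the formula of \cite{BSSR} applies, therefore governs the cost of every debiasing method.
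\end{enumerate}

The light bulb problem \cite{LV} asks for one correlated pair hidden among many independent variables. G.~Valiant \cite{GV} solved it in subquadratic time for weak correlations, using tensor powers, signed aggregation and fast matrix multiplication. Karppa, Kaski and Kohonen \cite{KKK} reached the exponent $2\omega/3$ (see also \cite{Alman}) and asked whether it can be lowered to $1$. Lemma~\ref{le:product} adapts their method, with a digit-by-digit decoding similar to that of \cite{Pagh}. Correlation detection has been applied to robust sparse mean estimation and sparse PCA \cite{Pensia,IP}, and \cite{SN} finds the large entries of a sample covariance that is itself approximately sparse. Our reductions use Gaussian cloning and rejection sampling, which are familiar from reductions from planted clique \cite{MW,BBH}, and the list decoder of Goldreich and Levin \cite{GL}. Computational barriers in sparse regression have been studied for prediction with ill-conditioned designs \cite{ZWJ} and for testing a single linear functional \cite{XH}. We know of no earlier subquadratic algorithm, or fine-grained lower bound, for debiasing under a general covariance.

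\paragraph{Notation:} Matrices and vectors are bold, $[p]=\{1,\dots,p\}$, $\ve_j$ is the $j$th standard basis vector, $\|\cdot\|_{\max}$ is the largest absolute entry of a matrix, and $\Phi$ is the standard normal distribution function. Soft thresholding $S_\lambda(x)=\mathrm{sign}(x)(|x|-\lambda)_+$ acts entrywise. Constants $c,C$ may change from line to line and depend on parameters declared to be fixed. The notation $\tO$ hides powers of $\log p$, and $p$ is always sufficiently large. Real arithmetic, comparisons, elementary functions and drawing a uniform or Gaussian variable take unit time. Sparse matrices are stored as lists of non-zero entries. $\MM(a,b,c)$ is the time to multiply an $a\times b$ matrix by a $b\times c$ matrix. We fix $\omega\in(2,3]$ with $\MM(a,a,a)=O(a^\omega)$.

\section{An Overview of the Debiased LASSO}
We observe $\bA\in\mathbb{R}^{n\times p}$, with $n\le p$, and
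\[
\vy=\bA\bb^*+\bs\eta,\qquad \|\bb^*\|_0\le s,\qquad \bs\eta\sim\mathcal N(0,\sigma^2\bI_n)\text{ independent of }\bA .
\]
The design satisfies the two conditions of \cite{JM}.
\begin{enumerate}
\item[\textbf{D1:}] The rows of $\bA$ are independent copies of a centered vector $\bs a$ with covariance $\bS$, and $\bS^{-1/2}\bs a$ has sub-Gaussian norm at most $\kappa$.
\item[\textbf{D2:}] The eigenvalues of $\bS$ lie in $[C_{\min},C_{\max}]$.
\end{enumerate}
The constants $\kappa$ and $0<C_{\min}<C_{\max}$ are fixed. Algorithms know these constants, $s$ and $\sigma$, but not $\bS$. We do not impose condition \textbf{D3} of \cite{BSSR}, which says that $\bS$ is diagonal.

Call $\hat\bb$ a \emph{pilot estimate} if, with probability $1-O(1/p)$,
\begin{equation}\label{eq:pilot}
\|\hat\bb-\bb^*\|_2\le C\sigma\sqrt{\frac{s\log p}{n}},\qquad \|\hat\bb-\bb^*\|_1\le C\sigma s\sqrt{\frac{\log p}{n}} .
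\end{equation}
When $n\ge Cs\log p$, the \textsc{Lasso} with penalty $C\sigma\sqrt{\log p/n}$ is a pilot estimate \cite{BRT,RZ}. If also $\|\bb^*\|_2\le p\sigma$, a pilot estimate can be computed in time $O(np\log p)$. This is standard (cf.\ \cite{XZ}), and Appendix~\ref{ap:pilot} contains a proof.

For a matrix $\bW=(\vw_1|\cdots|\vw_p)\in\mathbb{R}^{n\times p}$, the debiased estimate is $\hat\bb_d=\hat\bb+\frac1n\bW^\top(\vy-\bA\hat\bb)$. It satisfies
\begin{equation}\label{eq:decomp}
\sqrt n(\hat\beta_{dj}-\beta_j^*)=\frac{\vw_j^\top\bs\eta}{\sqrt n}+\sqrt n\Big(\frac1n\bA^\top\vw_j-\ve_j\Big)^{\!\top}(\bb^*-\hat\bb).
\end{equation}
In the parameterization of \cite{BSSR}, the method of \cite{JM} minimizes $\|\vw_j\|_2^2/n$ subject to $\|\frac1n\bA^\top\vw_j-\ve_j\|_\infty\le\mu$. By \eqref{eq:pilot}, the last term of \eqref{eq:decomp} is then $O(\sigma\mu s\sqrt{\log p})$. The usual choice is $\mu\asymp\sqrt{\log p/n}$, but $\mu=1/(s\log p)$ already makes this term negligible. Our algorithm uses the room between these two values.

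\section{Debiasing in Subquadratic Time}
Algorithm~\ref{alg} builds a sparse approximate inverse $\bM=(\vm_1|\cdots|\vm_p)^\top$ of $\bS$. Each round needs only the large entries of the product $\bS\bM^\top$. Set
\[
\theta=\frac1{C_{\max}},\qquad q=1-\frac{C_{\min}}{C_{\max}},\qquad L=\Big\lceil\frac{2\log p}{1-q}\Big\rceil,
\]
so that $\|\bI-\theta\bS\|_{\rm op}\le q$ and $q^L\le p^{-2}$. The integers $n_0$ and $d$ are specified in the proofs.

\begin{algorithm}[H]
\caption{Debiasing all coordinates}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\bA$, $\vy$, a pilot estimate $\hat\bb$, and $\mu\in[p^{-1/2},1)$
\ENSURE Estimates $\hat\bb_d$ and variance estimates $\hat v_1,\dots,\hat v_p$
\STATE Set $\eps=\mu/\log p$ and $\bM=\bs0$. Split $\bA$ into its first $n_0$ rows $\bA_0$ and its last $n_1=n-n_0$ rows $\bA_1$.
\FOR{$t=-L,\dots,L-1$}
\STATE \label{st:G} Using $\bA_0$, compute $\tilde\bG$ with $\|\tilde\bG-\bS\bM^\top\|_{\max}\le\eps$. Put $\tilde\vg_j=\tilde\bG\ve_j-\ve_j$.
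\STATE If $t<0$, set $\vm_j\leftarrow S_{\theta(\mu+\eps)}(\vm_j-\theta\tilde\vg_j)$ for all $j$.
\STATE If $t\ge0$, set $\vm_j\leftarrow\vm_j-\theta S_{\mu+(3t+2)\eps}(\tilde\vg_j)$ for all $j$.
\ENDFOR
\STATE Return $\hat\bb_d=\hat\bb+\bM\bA_1^\top(\vy_1-\bA_1\hat\bb)/n_1$, where $\vy_1$ holds the last $n_1$ responses.
\STATE Return $\hat v_j=\frac{n}{n_1d}\|\bA_2\vm_j\|_2^2$, where $\bA_2$ holds the first $d$ rows of $\bA_1$.
\end{algorithmic}
\end{algorithm}

The corresponding $\bW$ consists of $n_0$ zero rows followed by $\frac n{n_1}\bA_1\bM^\top$. It is never formed. We write $v_j=\|\vw_j\|_2^2/n$.

\begin{theorem}\label{th:upper}
Fix an even integer $r\ge2$. Suppose that \textbf{D1} and \textbf{D2} hold and that $n\ge\max\{s^2,p^{1/r}\}\log^7p$. Algorithm~\ref{alg} with $\mu=1/(s\log p)$ has a randomized implementation with running time
\[
\tO\big(np+(ps^r)^{2\omega/3}\big)
\]
such that, with probability $1-O(1/p)$, the following hold for all $j\in[p]$:
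\begin{gather}
\Big\|\frac1n\bA^\top\vw_j-\ve_j\Big\|_\infty\le C\mu,\qquad |\hat v_j-v_j|\le C\mu,\label{eq:feas}\\
\frac1{2C_{\max}}\le v_j\le(\bS^{-1})_{jj}+\frac C{\log p}.\label{eq:var}
\end{gather}
Moreover,
\begin{equation}\label{eq:clt}
\max_{j\in[p]}\ \sup_{x\in\mathbb{R}}\left|P\left(\frac{\sqrt n(\hat\beta_{dj}-\beta_j^*)}{\sigma\sqrt{\hat v_j}}\le x\right)-\Phi(x)\right|\le C\mu s\sqrt{\log p},
\end{equation}
and the right-hand side equals $C/\sqrt{\log p}$.
\end{theorem}

\paragraph{Remarks:}
\begin{enumerate}
\item Take $r=2$ and $\omega$ close to $9/4$. If $n\ge s^3p^{1/2+\delta}$ for a fixed $\delta>0$, the running time is $\tO(np)$. In this range the speed of \cite{BSSR} extends, up to logarithms, to every covariance allowed by \textbf{D2}.
\item The bound \eqref{eq:var} is the same asymptotic variance guarantee as in \cite{JM}, so the intervals are asymptotically no longer than those built from the true $\bS^{-1}$. When $s^2\ge p^{1/r}$, our sample size exceeds the threshold $(s\log p)^2$ of \cite{JM} by a factor $\log^5p$.
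\item Without fast matrix multiplication, the same guarantees hold with running time $\tO(np+p^2s^2)$, for all $n\ge s^2\log^7p$.
\item For $s\le p^{1/20}$, any polynomial surplus of samples gives a polynomial saving. If $n\ge s^2p^{\delta}\log^7p$ with $0<\delta\le1/25$, the same guarantees hold with running time $\tO(np)+p^{2-2\delta+o(1)}$.
\end{enumerate}

Theorem~\ref{th:upper} and the last two remarks are proved in Appendix~\ref{ap:upper}, from two lemmas. The first half of the loop is proximal gradient descent on a population version of the dual program of \cite{BSSR}. An entrywise gradient error $\eps$ moves its iterates by about $\eps/\mu$ in Euclidean norm. That is small enough for \eqref{eq:var}, but too large for \eqref{eq:feas}. The second half removes the remaining constraint violation at a geometric rate, while the tolerance grows only linearly. This is why accuracy $\mu/\log p$ suffices in step~\ref{st:G}, and why about $s^2$ samples suffice rather than $s^4$.

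\begin{lemma}\label{le:iter}
Assume \textbf{D2}. As long as step~\ref{st:G} has met its accuracy requirement in all completed rounds, $\|\vm_j\|_2\le C$ and $\|\vm_j\|_0\le C\mu^{-2}$. If it does so in all $2L$ rounds, the final vectors satisfy
\[
\|\bS\vm_j-\ve_j\|_\infty\le C\mu,\qquad \vm_j^\top\bS\vm_j\le(\bS^{-1})_{jj}+C/\log p .
\]
\end{lemma}

The second lemma carries out step~\ref{st:G} without visiting all $p^2$ entries.

\begin{lemma}\label{le:product}
Assume \textbf{D1} and \textbf{D2}. Fix an even $r\ge2$, let $1\le\eps^{-r}\le K\le\sqrt p$, and put $B=p/(K\eps^r)$. Let $\bM$ be a given $p\times p$ matrix whose rows have norm $O(1)$ and $O(\eps^{-2})$ non-zero entries. From $d=\lceil C_0K^{2/r}\log p\rceil$ rows of $\bA$, where $C_0$ is a large constant, one can compute in time
\[
\tO\big(BK^\omega+\MM(B,K^2,B)\big)
\]
a matrix $\tilde\bG$ that, with probability $1-O(p^{-3})$, has $O(\eps^{-2})$ non-zero entries per column and satisfies $\|\tilde\bG-\bS\bM^\top\|_{\max}\le\eps$.
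\end{lemma}

The lemmas are proved in Appendices~\ref{ap:iter} and~\ref{ap:product}.

\section{Lower Bounds on the Cost of Debiasing}
The results of this section apply to arbitrary randomized algorithms. Let $\mathcal G(n,p,s)$ be the class of models in which the rows of $\bA$ are Gaussian and
\[
\tfrac12\bI\preceq\bS\preceq2\bI,\qquad\sigma=1,\qquad\|\bb^*\|_0\le s,\qquad\|\bb^*\|_2\le1 .
\]

\subsection{Improving on the LASSO Solves the Light Bulb Problem}
In the light bulb problem $\mathsf{LB}(N,\rho)$, one may draw independent samples of a random vector in $\{\pm1\}^{2N}$, at cost $O(N)$ each. The coordinates are uniform and independent, except that the two members of one unknown pair have correlation $\rho$. The task is to find this pair with probability at least $2/3$.

\begin{theorem}\label{th:lower}
Fix $\rho,\delta\in(0,1)$ and let $2\le s\le n/\log p$. Suppose that an algorithm runs in time $T$ and outputs $\tilde\bb$ such that, for every model in $\mathcal G(n,p,s)$ and every $j\in[p]$,
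\begin{equation}\label{eq:beat}
P\left(|\tilde\beta_j-\beta_j^*|\le\frac{\rho\delta}{100}\sqrt{\frac{s\log p}{n}}\right)\ge\frac23 .
\end{equation}
Then $\mathsf{LB}(N,\rho)$ can be solved in time $\tO(T+n^2p)$ for every $N\le p^{1-\delta}/(4s)$.
\end{theorem}

\paragraph{Remarks:}
\begin{enumerate}
\item Suppose that for some $\rho,\delta_0\in(0,1)$ no algorithm solves $\mathsf{LB}(N,\rho)$ in time $O(N^{1+\delta_0})$. Let $n=\lceil p^a\rceil$ with $0<a\le\delta_0/10$, and take $\delta=\delta_0/10$. Then $N=\lfloor p^{1-\delta_0/5}\rfloor$ is allowed, and $(1-\delta_0/5)(1+\delta_0)>1+\delta_0/2$. Hence no algorithm with running time $O(p^{1+\delta_0/2})$ satisfies \eqref{eq:beat} for all large $p$. This time exceeds the input size $np$ by a power of $p$.
\item Under the same hypothesis, the best coordinatewise error in nearly linear time is exactly of order $\sqrt{s\log p/n}$, since the pilot estimate attains it. For $n\ge s^2\log^7p$, Theorem~\ref{th:upper} attains $n^{-1/2}$ with more time. So neither the formula of \cite{BSSR} nor any other method of comparable cost can be extended to all designs satisfying \textbf{D1} and \textbf{D2}.
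\item In the hard models, $\bS$ differs from $\bI$ only in one $s\times s$ block, and only by entries of size $O(s^{-1/2})$. Assuming that $\bS^{-1}$ has $s$-sparse rows, as nodewise methods do, does not help.
\end{enumerate}

The proof is in Appendix~\ref{ap:lower}. One member of the hidden pair is split into $s-1$ predictors, each with a coefficient slightly too small to detect. The other member then has a coefficient of order $\sqrt{s\log p/n}$, although it is uncorrelated with the response. The reduction does not know the pair, so it must treat every candidate in the same way, and this would destroy sparsity. We repair this by hiding the wrong candidates among dummy predictors, so that together they are distributed almost exactly as pure noise.

\subsection{The Exponent of Debiasing}
For $a,b>0$, let $n=\lceil p^a\rceil$. Fix any constant $V\ge4$ and consider two problems.
\begin{itemize}
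\item $\Deb(a,b)$: given data from a model in $\mathcal G(n,p,p^b)$, output $\tilde\beta_j$ and $\hat v_j\in(0,V]$ for all $j\in[p]$, so that
\[
\max_j\ \sup_x\big|P\big(\sqrt{n/\hat v_j}\,(\tilde\beta_j-\beta_j^*)\le x\big)-\Phi(x)\big|\le p^{-b}.
\]
\item $\Cov(a,b)$: given $n$ samples from $\mathcal N(0,\bS)$ with $\frac12\bI\preceq\bS\preceq2\bI$, list the non-zero entries of a matrix $\tilde\bS$ that satisfies $\|\tilde\bS-\bS\|_{\max}\le p^{-b}$ with probability at least $1-1/p$.
\end{itemize}
Let $\gamma_{\Deb}(a)$ be the infimum of all $\gamma>1+a$ with the following property: for every $a'>a$ close enough to $a$, there is $b>0$ such that $\Deb(a',b)$ can be solved in time $O(p^\gamma)$. Define $\gamma_{\Cov}(a)$ in the same way. These are the time exponents of the two problems with about $p^a$ samples, when the sparsity and the inverse accuracy are small powers of $p$.

\begin{theorem}\label{th:equiv}
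For every $a\in[0,1)$,
\[
\gamma_{\Deb}(a)=\gamma_{\Cov}(a)\le\max\{1+a,\ 2\omega/3\}.
\]
In particular, $\gamma_{\Deb}(a)=1+a$ for $a\ge1/2$.
\end{theorem}

The proof is in Appendix~\ref{ap:equiv}. The main difficulty is that a debiasing algorithm returns only $2p$ numbers, and these do not name any correlated pair. We show that valid inference forces the sign of $\tilde\beta_j$ to respond to noise added to any predictor $k$ that is correlated with predictor $j$. A list decoder then reads off the binary digits of $k$. The same few runs of the algorithm serve all $j$ at once.

\section{Conclusion}
For very sparse signals, debiasing all coordinates of the \textsc{Lasso} has the same time exponent as finding the correlated pairs of predictors. This takes nearly linear time when $n$ is polynomially larger than $\sqrt p$, and time at most about $p^{3/2}$ for smaller powers of $p$. When $n$ is a small power of $p$, even a large constant-factor gain over the \textsc{Lasso} rate is as hard as the light bulb problem. Theorems~\ref{th:upper}, \ref{th:lower} and~\ref{th:equiv} are unconditional, but the superlinear lower bound drawn from Theorem~\ref{th:lower} assumes that the light bulb problem is hard. We do not claim that the exponent $3/2$ or the powers of $s$ are optimal. The subquadratic bounds rely on fast matrix multiplication and are asymptotic, and we report no experiments.

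\appendix
\section{Additional proofs}
We use the following consequence of Bernstein's inequality \cite[Lemma 2.7.7 and Corollary 2.8.3]{Ver}. If $\bX$ consists of $d\ge\log p$ rows of $\bA$ and $\vu,\vu'$ are independent of $\bX$, then with probability at least $1-p^{-10}$,
\begin{equation}\label{eq:bern}
|\vu^\top(\bX^\top\bX/d-\bS)\vu'|\le C\|\vu\|_2\|\vu'\|_2\sqrt{\log p/d}.
\end{equation}
A routine that exceeds its stated time bound is stopped and returns an arbitrary value.

\subsection{Proof of Theorem \ref{th:upper}}\label{ap:upper}
\paragraph{Implementation:} Here $\eps=1/(s\log^2p)$. Each round uses a new batch $\bX$ of $d$ rows, so $n_0=2Ld$ and the current $\bM$ is independent of $\bX$.

If $\eps^{-r}\le\sqrt p$, apply Lemma~\ref{le:product} with $K=(p\eps^{-r})^{1/3}$, which lies in $[\eps^{-r},\sqrt p]$. Then $B=K^2$, and a round takes time $\tO(K^{2\omega})=\tO((ps^r)^{2\omega/3})$.

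If $\eps^{-r}>\sqrt p$, take $d=\lceil C_0\eps^{-2}\log p\rceil\le p$ and compute $\tilde\bG=\bX^\top(\bX\bM^\top)/d$ in full. This is accurate by \eqref{eq:bern}. It takes time $O(p^\omega)$, and $p^\omega\le(p\eps^{-r})^{2\omega/3}$.

In both cases $\eps^{-2}\log p\le d\le C\max\{p^{1/r},s^2\log^4p\}\log p$, so $n_0\le Cn/\log p$. By induction on the rounds, using the first assertion of Lemma~\ref{le:iter}, all rounds are accurate with probability $1-O(1/p)$. The updates of the $\vm_j$ and the computation of the $\hat v_j$ take time $\tO(pd\min\{p,\mu^{-2}\})$, using sparse arithmetic. This is $\tO(BK^2)$ in the first case. In the second case dense multiplication does the same work in time $O(p^\omega)$. Computing $\hat\bb_d$ takes two matrix--vector products with $\bA_1$ and one with $\bM$. This proves the time bound.

\paragraph{Statistical guarantees:} The final $\bM$ is independent of $\bA_1$, and
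\[
\frac1n\bA^\top\vw_j=\frac{\bA_1^\top\bA_1}{n_1}\vm_j,\qquad v_j=\frac n{n_1}\,\vm_j^\top\frac{\bA_1^\top\bA_1}{n_1}\vm_j .
\]
By \eqref{eq:bern}, the first quantity is within $C\eps$ of $\bS\vm_j$ in every entry, and both $v_j$ and $\hat v_j$ are within $C\eps$ of $\frac n{n_1}\vm_j^\top\bS\vm_j$. Lemma~\ref{le:iter} now gives \eqref{eq:feas} and the upper bound in \eqref{eq:var}. The lower bound follows from $1-C\mu\le\ve_j^\top\bS\vm_j\le(C_{\max}\vm_j^\top\bS\vm_j)^{1/2}$.

The matrix $\bW$ is independent of $\bs\eta$. Given $\vw_j\ne\bs0$, the variable $Z_j=\vw_j^\top\bs\eta/(\sigma\|\vw_j\|_2)$ is therefore standard normal. By \eqref{eq:pilot}--\eqref{eq:var}, outside an event of probability $O(1/p)$ the statistic in \eqref{eq:clt} equals $(1+O(\mu))Z_j+O(\mu s\sqrt{\log p})$. Since $\Phi'(x)$ and $x\Phi'(x)$ are bounded, \eqref{eq:clt} follows.

\paragraph{Remarks 3 and 4:} For Remark 3, always compute $\tilde\bG$ in full, by ordinary multiplication, in time $O(p^2d)=\tO(p^2s^2)$. For Remark 4, apply Lemma~\ref{le:product} with $r=2$ and $K=\eps^{-2}p^\delta$. Then $B=p^{1-\delta}$, $BK^\omega=\tO(p^{1.42})$ and $K^2=\tO(p^{0.28})\le B^{0.3}$. Finally, $\MM(B,B^{0.3},B)=B^{2+o(1)}$ by \cite{LG}. In both cases $n_0\le Cn/\log p$, and the rest of the proof is unchanged.\done

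\subsection{Proof of Lemma \ref{le:iter}}\label{ap:iter}
Fix $j$ and write $\vm=\vm_j$, $\tilde\vg=\tilde\vg_j$ and $\vg=\bS\vm-\ve_j$. For real numbers with $|\tilde x-x|\le\tau$ and for $\lambda\ge0$,
\begin{equation}\label{eq:soft}
|S_{\lambda+\tau}(\tilde x)|\le|S_\lambda(x)|,\qquad|S_{\lambda+\tau}(\tilde x)-S_\lambda(x)|\le2\tau .
\end{equation}

\paragraph{Rounds $t<0$:} The map $F(\vm)=S_{\theta\mu}((\bI-\theta\bS)\vm+\theta\ve_j)$ is a $q$-contraction in $\ell_2$. If $\|\vm\|_2\le1/C_{\min}$, the argument of $S_{\theta\mu}$ has norm at most $q/C_{\min}+\theta=1/C_{\min}$. Hence $\|F(\vm)\|_2\le1/C_{\min}$ and $\|F(\vm)\|_0\le(\theta\mu C_{\min})^{-2}$. By \eqref{eq:soft} with $\tau=\theta\eps$, the next iterate obeys the same two bounds and is within Euclidean distance $2\eps/(\mu C_{\min})$ of $F(\vm)$. Let $\vm^\circ$ be the fixed point of $F$. After $L$ rounds,
\begin{equation}\label{eq:stage1}
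\|\vm-\vm^\circ\|_2\le\frac{q^L}{C_{\min}}+\frac{2\eps}{(1-q)\mu C_{\min}}\le\frac{C\eps}{\mu}.
\end{equation}
The fixed point equation says that $\ve_j-\bS\vm^\circ$ is a subgradient of $\mu\|\cdot\|_1$ at $\vm^\circ$. Thus $\|\bS\vm^\circ-\ve_j\|_\infty\le\mu$, and $v^\circ=\vm^{\circ\top}\bS\vm^\circ$ satisfies
\[
v^\circ=\ve_j^\top\vm^\circ-\mu\|\vm^\circ\|_1\le\big((\bS^{-1})_{jj}\,v^\circ\big)^{1/2}.
\]
So $v^\circ\le(\bS^{-1})_{jj}$.

\paragraph{Rounds $t\ge0$:} Put $\lambda_t=\mu+3t\eps$ and let $\Delta_t=\|S_{\lambda_t}(\vg)\|_2$ at the start of round $t$. This is the Euclidean distance from $\vg$ to the cube $[-\lambda_t,\lambda_t]^p$. By \eqref{eq:stage1}, $\Delta_0\le C\eps/\mu$. Let $\vu=S_{\lambda_t+2\eps}(\tilde\vg)$. By \eqref{eq:soft}, $|u_l|\le|S_{\lambda_t+\eps}(g_l)|$ for all $l$. Therefore
\[
\|\vu\|_2\le\Delta_t,\qquad\|\vu\|_0\le\Delta_t^2/\eps^2 .
\]
Also $\|\vg-\vu\|_\infty\le\eps+\lambda_t+2\eps=\lambda_{t+1}$. The next value of $\vg$ is
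\[
\vg-\theta\bS\vu=(\vg-\vu)+(\bI-\theta\bS)\vu ,
\]
so $\Delta_{t+1}\le q\Delta_t$. Summing geometric series, these rounds together move $\vm$ by at most $C\eps/\mu$ and add at most $C\mu^{-2}$ non-zero entries. At the end, $\|\vg\|_\infty\le\lambda_L+q^L\Delta_0\le C\mu$ and $\|\vm-\vm^\circ\|_2\le C\eps/\mu=C/\log p$. The latter gives $\vm^\top\bS\vm\le v^\circ+C/\log p$.\done

\subsection{Proof of Lemma \ref{le:product}}\label{ap:product}
Let $\bX$ hold the $d$ rows, and put $\bs Y=\bX\bM^\top$, $\bG=\bX^\top\bs Y/d$ and $\bs\Gamma=\bS\bM^\top$. Computing $\bs Y$ takes time $O(pd\eps^{-2})=\tO(BK^2)$. The columns of $\bs\Gamma$ have norm $O(1)$. By \eqref{eq:bern}, we may condition on
\[
\|\bG-\bs\Gamma\|_{\max}\le K^{-1/r}/8\le\eps/8 .
\]
Each column of $\bG$ then has $O(\eps^{-2})$ entries of size at least $\eps/4$. It suffices to list the entries of size at least $\eps/2$ and set the others to zero.

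Put $H_{kj}=G_{kj}^r\ge0$ and $h=(\eps/2)^r$. Since $H_{kj}\le2^r(|\Gamma_{kj}|^r+1/K)$ and $K\le\sqrt p$,
\begin{equation}\label{eq:H}
\max_j\sum_kH_{kj}\le\frac{Cp}K,\qquad\sum_{k,j}H_{kj}^2\le C\Big(p+\frac{p^2}{K^2}\Big)\le\frac{Cp^2}{K^2}.
\end{equation}
Let $\bs\phi_k$ and $\bs\psi_j$ be the $(r/2)$-fold tensor powers of $\bX\ve_k/\sqrt d$ and $\bs Y\ve_j/\sqrt d$. Their dimension $D=d^{r/2}$ satisfies $K\le D=\tO(K)$, and
\[
H_{kj}=\langle\bs\phi_k\bs\phi_k^\top,\ \bs\psi_j\bs\psi_j^\top\rangle .
\]

\paragraph{Crowded rows:} Call row $k$ crowded if $\sum_jH_{kj}>2^{r+1}p/K$. Such a row has $\sum_j|\Gamma_{kj}|^r>p/K$, while $\sum_{k,j}|\Gamma_{kj}|^r\le Cp$. So there are $O(K)$ crowded rows. The row sums equal $\bs\phi_k^\top(\sum_j\bs\psi_j\bs\psi_j^\top)\bs\phi_k$. All of them, and then all crowded rows of $\bG$, can be computed with $O(\lceil p/D\rceil)$ products of $D\times D$ matrices. This takes time $\tO(BK^\omega)$.

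\paragraph{Sketches:} Let $B'=\lceil C_1B\log p\rceil$. Draw uniform maps $\chi,\chi':[p]\to[B']$ and uniform signs $\xi_k,\xi_j'$, all independent. For $I,J\subseteq[p]$ and a cell $(u,v)\in[B']^2$, define
\[
Z^{I,J}_{uv}=\Big\langle\sum_{k\in I,\ \chi(k)=u}\xi_k\bs\phi_k\bs\phi_k^\top,\ \sum_{j\in J,\ \chi'(j)=v}\xi_j'\bs\psi_j\bs\psi_j^\top\Big\rangle .
\]
This is the sum of $\xi_k\xi_j'H_{kj}$ over the pairs in $I\times J$ that are mapped to the cell. A sum of $l$ outer products takes time $O((1+l/D)D^\omega)$. So the whole sketch $Z^{I,J}$ takes time $O((B'+p/D)D^\omega+\MM(B',D^2,B'))$, which is within the stated bound.

Let $I_i$ be the set of indices whose $i$th binary digit is $1$. Compute the sketches for $([p],[p])$ and for all $(I_i,[p])$ and $([p],I_i)$. Each cell with $|Z_{uv}^{[p],[p]}|\ge h/2$ spells out a pair $(k,j)$. Digit $i$ of $k$ is $1$ if $|Z_{uv}^{I_i,[p]}|\ge h/2$ and is $0$ otherwise, and the digits of $j$ are read from $Z_{uv}^{[p],I_i}$ in the same way. The cell votes for $(k,j)$ if this pair lies in $[p]^2$, is mapped to the cell, and is not in a crowded row.

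\paragraph{Analysis:} Fix $(k,j)$ with $k$ not crowded, and consider its cell in one sketch. The other entries of row $k$ and column $j$ contribute an expected absolute value of at most $Cp/(KB')$. The remaining terms are orthogonal because of the signs, and each is present with probability at most $B'^{-2}$. By \eqref{eq:H}, their sum also has expected absolute value at most $Cp/(KB')\le Ch/(C_1\log p)$. Take $C_1$ large. By Markov's inequality and a union bound, with probability at least $0.9$ the total interference is below $h/4$ in all $O(\log p)$ sketches. On this event $(k,j)$ gets a vote if $H_{kj}\ge h$, and gets none if $H_{kj}\le h/4$.

Repeat $C\log p$ times, sort the votes, and keep the pairs that get a vote in more than half of the repetitions. With probability $1-O(p^{-3})$, we keep every pair outside the crowded rows with $|G_{kj}|\ge\eps/2$, and every kept pair has $|G_{kj}|\ge\eps/4$. Evaluating these $O(p\eps^{-2})$ entries directly takes time $\tO(BK^2)$.\done

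\subsection{Proof of Theorem \ref{th:lower}}\label{ap:lower}
Split the $2N$ coordinates at random into a left half and a right half. With probability at least $1/2$, the hidden pair consists of a left coordinate $j^*$ and a right coordinate $k^*$. We show how to find $j^*$ with high probability in that case. A candidate for $j^*$ can be checked, and its partner found, from $O(\log p)$ further samples in time $O(N\log p)$. It therefore suffices to try $O(\log p)$ splits.

\paragraph{Making the samples Gaussian:} From $\ell$ samples $\bs\xi^{(1)},\dots,\bs\xi^{(\ell)}$ and independent standard normals $g_l,g_{il}$, form a row with entries
\[
x_l=\frac1{\sqrt2}\Big(g_l+\frac1{\sqrt\ell}\sum_{i=1}^\ell\xi_l^{(i)}|g_{il}|\Big),\qquad l\in[2N].
\]
The entries outside the hidden pair are independent standard normals, independent of the pair. The summands $(\xi^{(i)}_{j^*}|g_{ij^*}|,\xi^{(i)}_{k^*}|g_{ik^*}|)$ are symmetric and have correlation $2\rho/\pi$. So their moments up to order three agree with those of a Gaussian pair. For any Borel set $E\subseteq\mathbb{R}^2$, the function $\bs z\mapsto P((\bs z+\vg)/\sqrt2\in E)$, where $\vg\sim\mathcal N(0,\bI_2)$, has fourth derivatives bounded by an absolute constant. By Taylor's theorem, replacing one summand by its Gaussian counterpart changes $P((x_{j^*},x_{k^*})\in E)$ by $O(\ell^{-2})$. Hence $(x_{j^*},x_{k^*})$ is within total variation distance $O(1/\ell)$ of a standard Gaussian pair with correlation $\rho_0=\rho/\pi<1/3$.

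Produce $n$ such rows with $\ell=Cn$, in time $O(n^2N)$. At a cost of $0.01$ in total variation, we treat them as exactly Gaussian.

\paragraph{Cloning:} Let $t=s-1$ and $\vu_0=(1,\dots,1)^\top/\sqrt t\in\mathbb{R}^t$. In each row, replace each right entry $x_k$ by the $t$ entries of $x_k\vu_0+(\bI_t-\vu_0\vu_0^\top)\vg$, with a fresh $\vg\sim\mathcal N(0,\bI_t)$. Call the resulting $Nt$ columns \emph{clones}. Column $j^*$ and the $t$ clones of $k^*$ form the \emph{planted block}. Its rows have covariance
\[
\bS_0=\bI_s+\rho_0(\ve_1\vu^\top+\vu\ve_1^\top),\qquad\vu=(0,\vu_0^\top)^\top .
\]
All other entries are independent standard normals.

\paragraph{Generating the response:} Put
\[
\alpha=\frac\delta8\sqrt{\frac{\log p}n},\qquad\tau=\alpha\sqrt t\le\frac18,\qquad v=\Big(1-\frac{\tau^2}{1-\rho_0^2}\Big)^{-1}\le2 .
\]
Draw $\vy\sim\mathcal N(0,v\bI_n)$ independently, and add $\alpha\vy$ to every clone. Given $y_i$, row $i$ of the planted block is now $\bs x\sim\mathcal N(\tau y_i\vu,\bS_0)$. Its unconditional covariance $\bS_0+v\tau^2\vu\vu^\top$ has eigenvalues in $[1/2,2]$. We have $\bS_0^{-1}\vu=(\vu-\rho_0\ve_1)/(1-\rho_0^2)$, and so $1/v+\tau^2\vu^\top\bS_0^{-1}\vu=1$. Bayes' rule gives
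\[
y_i\mid\bs x\sim\mathcal N(\bs x^\top\bb_0,1),\qquad\bb_0=\frac{\tau(\vu-\rho_0\ve_1)}{1-\rho_0^2}.
\]
Thus $\vy$ follows a linear model in the planted block with $\sigma=1$ and $\|\bb_0\|_2\le1$. The coefficient of $j^*$ has size at least $\rho_0\tau$.

\paragraph{Hiding the other clones:} Given $\vy$, the other $(N-1)t$ clones are independent with law $P_1=\mathcal N(\alpha\vy,\bI_n)$. They are also conditionally independent of the planted block and the left columns. A predictor unrelated to the response should instead have law $P_0=\mathcal N(0,\bI_n)$. Let $\Lambda=dP_1/dP_0$, which can be evaluated in time $O(n)$.

With probability $1-o(1)$ we have $\|\vy\|_2^2\le4n$, and we condition on such a $\vy$. Then $\nu=\alpha^2\|\vy\|_2^2\le\delta^2\log p/16$. Under $P_1$ we have $\log\Lambda\sim\mathcal N(\nu/2,\nu)$, so
\[
P_1(\Lambda>p^\delta)\le\exp\Big(-\frac{(\delta\log p/2)^2}{2\nu}\Big)\le p^{-2}.
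\]
Draw $p-N-t$ \emph{dummy} columns independently from $P_0$. Mark each independently with probability $p^{-\delta}\Lambda\,\mathbf 1\{\Lambda\le p^\delta\}$, where $\Lambda$ is evaluated at that column. Given the marks, the dummies are independent, and each marked one has law $P_1(\,\cdot\mid\Lambda\le p^\delta)$. This law is within $p^{-2}$ of $P_1$ in total variation.

Since $N+t\le Ns\le p/4$, the number of marks is binomial with mean at least $p^{1-\delta}/2$. With probability $1-o(1)$ it is at least $p^{1-\delta}/4\ge(N-1)t$. Delete the first $(N-1)t$ marked dummies. Let $\bA$ consist of the remaining dummies, the $N$ left columns and the $Nt$ clones, in uniformly random order. It has exactly $p$ columns. No step of this construction uses $j^*$ or $k^*$.

For the analysis only, replace the $(N-1)t$ clones outside the planted block by the deleted dummies. This changes the joint law by at most $p\cdot p^{-2}$ in total variation. The columns outside the planted block are then the entire original dummy sample and the $N-1$ other left columns. These are independent $\mathcal N(0,\bI_n)$ vectors, independent of $\vy$ and of the planted block. Their order is still uniform and independent of their values. Hence, given the positions of the left columns and of the planted block, the data follow a model in $\mathcal G(n,p,s)$. In that model $j^*$ has a coefficient of size at least $\rho_0\tau$, and every other left column has coefficient zero. The total variation error of all steps is at most $0.02$.

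\paragraph{Finding $j^*$:} Run the algorithm on $(\bA,\vy)$, and flag each left column whose estimate exceeds $\rho_0\tau/2$ in absolute value. Since $t\ge s/2$,
\[
\frac{\rho_0\tau}2\ge\frac{\rho\delta}{16\sqrt2\,\pi}\sqrt{\frac{s\log p}n}>\frac{\rho\delta}{100}\sqrt{\frac{s\log p}n}.
\]
By \eqref{eq:beat}, $j^*$ is flagged with probability at least $0.64$, and any other left column with probability at most $0.36$. Repeat the construction $C\log p$ times with the same split and fresh samples. By Hoeffding's inequality, $j^*$ is flagged most often with probability $1-O(1/p)$. Each repetition takes time $O(T+n^2p)$.\done

\subsection{Proof of Theorem \ref{th:equiv}}\label{ap:equiv}
\paragraph{The upper bound:} Given $a'>a$, apply Lemma~\ref{le:product} with $\bM=\bI$, an even $r>1/a'$, $\eps=p^{-b}$ and $K=(p\eps^{-r})^{1/3}$. For small $b$ this solves $\Cov(a',b)$ in time $\tO(p^{(1+rb)2\omega/3})$. So $\gamma_{\Cov}(a)\le\max\{1+a,2\omega/3\}$. The last assertion of the theorem follows by letting $\omega\downarrow9/4$.

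\paragraph{Proof that $\gamma_{\Deb}\le\gamma_{\Cov}$:} Let $\gamma>\gamma_{\Cov}(a)$ and $a<a'<\min\{1,\gamma-1\}$. Choose $a''\in(a,a')$ and $b>0$ such that $\Cov(a'',b)$ can be solved in time $O(p^\gamma)$. Decreasing $b$, we may assume $b\le a'/3$. Given $n=\lceil p^{a'}\rceil$ observations, compute $\tilde\bS$ from the first $n_0=\lceil p^{a''}\rceil$ rows, and delete its entries of size at most $2p^{-b}$. With probability at least $1-1/p$, the result has $O(p^{2b})$ entries per column and $\|\tilde\bS-\bS\|_{\max}\le3p^{-b}$.

Run Algorithm~\ref{alg} with $\mu=p^{-b/3}$, $\tilde\bG=\tilde\bS\bM^\top$, $d=\lceil\eps^{-2}\log p\rceil$ and the pilot estimate of Appendix~\ref{ap:pilot}. By induction with Lemma~\ref{le:iter}, $\|\vm_j\|_1\le C/\mu$, and the error in step~\ref{st:G} is at most $Cp^{-b}/\mu=C\mu^2\le\eps$. The additional time is $\tO(np+p^{1+3b})=O(p^\gamma)$. The statistical part of Appendix~\ref{ap:upper} applies unchanged and gives \eqref{eq:feas}--\eqref{eq:clt}. For $s\le p^{b/10}$, the right-hand side of \eqref{eq:clt} is $o(p^{-b/10})$. Any $\hat v_j\notin(0,V]$ can be reset to $1$, because this occurs with probability $O(1/p)$. This solves $\Deb(a',b/10)$.

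\paragraph{Proof that $\gamma_{\Cov}\le\gamma_{\Deb}$:} Let $\gamma>\gamma_{\Deb}(a)$ and $a'>a$. Choose $a''\in(a,\min\{a',\gamma-1\})$ and $b>0$ such that an algorithm $\mathcal D$ solves $\Deb(a'',b)$ in time $O(p^\gamma)$. Let $n=\lceil p^{a''}\rceil$ and $\eps=p^{-b'}$ with $0<b'<b/2$. We construct a short list that contains every pair $j\ne k$ with $|\Sigma_{jk}|\ge\eps$. Fix such a pair for the analysis. Steps 1--4 describe one trial.

\emph{Step 1: isolating the pair.} Put each index into a set $J$ independently with probability $\zeta=c_0\eps^2$, where $c_0$ is a small constant. The rows of $\bS$ have norm at most $2$. By Markov's inequality, with probability at least $\zeta^2/2$,
\begin{equation}\label{eq:good}
j,k\in J,\qquad\sum_{l\in J\setminus\{j,k\}}(\Sigma_{jl}^2+\Sigma_{kl}^2)\le16\zeta .
\end{equation}
Condition on such a $J$. Let $\bX$ hold $n$ fresh samples, with the columns outside $J$ set to zero. Independently draw an $n\times p$ standard Gaussian matrix $\bs\Xi$ and $\vy\sim\mathcal N(0,\bI_n)$. Put $\bA=(\bX+\bs\Xi)/\sqrt2$. Its rows have a covariance $\bS'$ with $\frac12\bI\preceq\bS'\preceq\frac32\bI$ and $|\Sigma'_{jk}|\ge\eps/2$. So $(\bA,\vy)$ is a valid input to $\mathcal D$, with $\bb^*=\bs0$. Let $T_j=1$ if the output has $\tilde\beta_j>0$, and $T_j=-1$ otherwise.

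\emph{Step 2: a consequence of valid inference.} Write $E$ for expectation when $\bb^*=\bs0$, and $E_{t,l}$ for expectation when $\bb^*=t\ve_l/\sqrt n$. Put $\bs z=\bA^\top\vy/\sqrt n$. Differentiate the Gaussian density of $\vy$ given $\bA$. The function $t\mapsto E_{t,l}[T_j\mid\bA]$ has derivative $E[T_jz_l\mid\bA]$ at zero, and its second derivative is at most $2\|\bA\ve_l\|_2^2/n$ in absolute value. Hence
\[
\big|E_{t,l}T_j-ET_j-tE[T_jz_l]\big|\le2t^2 .
\]
Take $t=p^{-b/2}$. The guarantee of $\mathcal D$ gives $|ET_j|\le2p^{-b}$ and $|E_{t,k}T_j|\le2p^{-b}$. Since $\hat v_j\le V$, it also gives $E_{t,j}T_j\ge2\Phi(t/\sqrt V)-1-2p^{-b}$. Therefore
\begin{equation}\label{eq:score}
|E[T_jz_k]|\le6p^{-b/2},\qquad E[T_jz_j]\ge\frac1{2\sqrt V}.
\end{equation}

\emph{Step 3: $T_j$ responds to the noise in column $k$.} Let $\vw=\sqrt{2/n}\,\bs\Xi^\top\vy$ and $\bs h=E[T_j\vw]$. Since $E[\vw\vw^\top]=2\bI$, we have $\|\bs h\|_2\le\sqrt2$. Gaussian conditioning gives $E[\bs\Xi\mid\bA]=\bA\bS'^{-1}/\sqrt2$, so $E[\vw\mid\bA,\vy]=\bS'^{-1}\bs z$ and $\bS'\bs h=E[T_j\bs z]$. By \eqref{eq:good} and the Cauchy--Schwarz inequality, rows $j$ and $k$ of this identity read
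\begin{align*}
\Sigma'_{jj}h_j+\Sigma'_{jk}h_k&=E[T_jz_j]+O(\sqrt\zeta),\\
\Sigma'_{jk}h_j+\Sigma'_{kk}h_k&=E[T_jz_k]+O(\sqrt\zeta).
\end{align*}
The determinant of this system lies in $[1/4,9/4]$. Solving it and using \eqref{eq:score}, we obtain for small $c_0$
\[
|h_k|\ge\frac{\eps}{9\sqrt V}-C(\sqrt\zeta+p^{-b/2})\ge c\eps .
\]
For $\vu\in\{\pm1\}^p$, let $f_j(\vu)$ be the value of $T_j$ when $\bs\Xi$ is replaced by $\bs\Xi\,\mathrm{diag}(\vu)$, keeping $\bX$, $\vy$ and the internal randomness of $\mathcal D$ fixed. Let $F=2^{-p}\sum_{\vu}f_j(\vu)u_k$. The replacement preserves the law of $\bs\Xi$ and multiplies $w_k$ by $u_k$. Hence $h_k=E[w_kF]$, and so $EF^2\ge h_k^2/2$. As $|F|\le1$, with probability at least $h_k^2/4$ we have $|F|\ge|h_k|/2\ge c\eps$. Condition on values of $\bX$, $\bs\Xi$, $\vy$ and the internal randomness for which this holds.

\emph{Step 4: decoding $k$.} This step is the Goldreich--Levin decoder, restricted to characters of degree one. Let $\bs\chi^{(i)}\in\{\pm1\}^p$ have entry $-1$ exactly at the indices whose $i$th binary digit is $1$. Draw uniform $\vu^1,\dots,\vu^\ell\in\{\pm1\}^p$, where $2^\ell$ is a large constant multiple of $\eps^{-2}\log p$. For non-empty $Q\subseteq[\ell]$, let $\vu^Q$ be the entrywise product of the $\vu^l$ with $l\in Q$. The vectors $\vu^Q$ are uniform and pairwise independent. With $\odot$ denoting the entrywise product, the average
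\[
\frac1{2^\ell-1}\sum_{Q\ne\emptyset}f_j(\vu^Q\odot\bs\chi^{(i)})\prod_{l\in Q}u_k^l
\]
therefore has mean $\chi_k^{(i)}F$ and variance at most $1/(2^\ell-1)$. By Chebyshev's inequality, with probability at least $1/2$ it has the sign of $\chi_k^{(i)}F$ for every $i$. Try all $2^{\ell+1}$ possible values of $(u_k^1,\dots,u_k^\ell,\mathrm{sign}\,F)$. Each guess yields the digits of one candidate partner for $j$, and the correct guess yields $k$.

\emph{Step 5: the cost.} The query points $\vu^Q\odot\bs\chi^{(i)}$ do not depend on $j$ or $k$, and one run of $\mathcal D$ evaluates $f_j$ at a given point for every $j$. So a trial makes $\tO(\eps^{-2})$ runs, spends time $\tO(p\eps^{-4})$ on decoding, and lists $\tO(p\eps^{-2})$ pairs. It lists our fixed pair with probability at least $c\zeta^2\eps^2\ge c\eps^6$. After $C\eps^{-6}\log p$ independent trials, all pairs with $|\Sigma_{jk}|\ge\eps$ are listed with probability $1-O(p^{-2})$.

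Estimate the listed entries and the diagonal to accuracy $\eps$ from $C\eps^{-2}\log p$ fresh samples, and set the other entries to zero. The procedure uses $\tO(n\eps^{-6})$ samples, which is at most $p^{a'}$ for small $b'$. It solves $\Cov(a',b')$ in time $\tO(p^{\gamma+10b'})$. Since $b'$ can be arbitrarily small, $\gamma_{\Cov}(a)\le\gamma$.\done

\subsection{Computing a pilot estimate}\label{ap:pilot}
Assume $n\ge Cs\log p$ and $\|\bb^*\|_2\le p\sigma$. Let $q_1=(1+q)/2$, $q_2=(1+q_1)/2$ and $k=\lceil4s/(1-q_1)^2\rceil$. With probability $1-O(1/p)$, two facts hold. Every principal submatrix of $\bI-\theta\bA^\top\bA/n$ of order at most $2k+s+1$ has operator norm at most $q_1$, by \cite[Theorem 4.6.1]{Ver} and a union bound. Also $\|\theta\bA^\top\bs\eta/n\|_\infty\le\lambda:=C\sigma\sqrt{\log p/n}$. Starting from $\hat\bb=\bs0$ and $R=p\sigma$, iterate
\[
\hat\bb\leftarrow S_{\lambda+R/\sqrt k}\big(\hat\bb+\theta\bA^\top(\vy-\bA\hat\bb)/n\big),\qquad R\leftarrow q_2R+2\lambda\sqrt s .
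\]
We claim that $\|\hat\bb-\bb^*\|_2\le R$ throughout, and that $\hat\bb$ has at most $k$ non-zero entries outside the support of $\bb^*$. The argument of the thresholding is within $\lambda$ of $\bb^*+\vu$ in every entry, where $\vu=(\bI-\theta\bA^\top\bA/n)(\hat\bb-\bb^*)$. An entry outside the support survives only if $|u_l|>R/\sqrt k$, and $k+1$ such entries would contradict the submatrix bound. The new error is at most $|u_l|$ at these entries, and at most $|u_l|+2\lambda+R/\sqrt k$ on the support. Its norm is therefore at most $q_1R+\sqrt s(2\lambda+R/\sqrt k)\le q_2R+2\lambda\sqrt s$, which proves the claim. After $O(\log p)$ iterations $R\le C\lambda\sqrt s$. Since $\hat\bb-\bb^*$ is $O(s)$-sparse, \eqref{eq:pilot} follows.\done

\end{document}
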